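# L-Estimation from Ranked Set Samples: A Variance Reduction That Is Uniform over Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ranked set sampling (RSS) estimates a mean at least as well as simple random sampling (SRS), whatever the population. We prove a large-sample guarantee of this kind for quantiles. To each trimmed SRS L-estimator with nonnegative weights we attach an explicit RSS version, smoothed by the amount of variance that ranking removes. Under an unknown, consistent and informative ranking, the two have the same bias up to a vanishing fraction of a standard deviation. For quantile estimators, the variance ratio is at most $\rho+o(1)$, where $\rho<1$ is the classical ratio for smooth populations. The errors are uniform over all populations for which the order statistics used have finite variance, including discrete and heavy-tailed ones. In general, $n$ ranked measurements are compared with $n-\sqrt n\log^2n$ random ones. Equal sample sizes are allowed for central quantiles under perfect ranking, and for the untrimmed Harrell–Davis benchmark under any informative consistent ranking. Against the empirical quantile of the slightly smaller SRS, the worst-case mean squared error ratio tends to $\lambda(\rho)\le(1+\rho)/2$, the persistence exponent of a Gaussian autoregression. When the ranking is unknown, $\rho$ and $\lambda(\rho)$ are optimal among bias-preserving estimators. Neither the empirical RSS quantile nor any SRS estimator achieves a uniform gain.

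**Keywords:** Harrell–Davis estimator; imperfect ranking; L-statistics; ranked set sampling; worst-case relative efficiency.

## 1. Introduction

Quantiles determine regulatory limits, clinical reference ranges and insurance reserves. The populations behind these decisions are often irregular. Measurements are rounded, tails are long, and the target may lie in a gap between two subgroups. An investigator who must choose a design and an estimator before seeing the data needs to know whether a promised gain survives such features.

Ranked set sampling (McIntyre, 1952) uses inexpensive rankings to decide which units to measure. Much of its appeal rests on one inequality. The RSS mean has the same expectation as the SRS mean and no larger variance, for every population with finite variance and despite ranking errors (Takahasi and Wakimoto, 1968; Dell and Clutter, 1972).

Less is known for quantiles. For a fixed population with a positive density, Chen (2000) showed that RSS multiplies the asymptotic variance of the empirical $p$th quantile by a factor $\rho(p)\le1$, defined in (2) below. Shorack (1973) and Stigler (1974, 1976) studied L-statistics from heterogeneous samples and obtained asymptotic variance comparisons under regularity conditions. The finite-sample inequalities of Hoeffding (1956) and Sen (1970) compare counts and single order statistics, but give no uniform factor of improvement. Likelihood methods exploit the ranks further when ranking is known to be perfect (Huang, 1997; Dümbgen and Zamanzade, 2020).

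Jafari Jozani, Zamanzade and Modarres (2026) proposed combining ranking with the smoothing of Stigler and of Harrell and Davis (1982). They proved consistency and a root-$n$ rate for their component estimators under a smooth population, and found sizeable gains by simulation. On liver stiffness data, however, the efficiency of their RSS Harrell–Davis estimator relative to the SRS empirical quantile fell to about $0.2$ at upper quantiles. This raises the question of whether ranking and smoothing can be combined so that the gain is guaranteed.

We show that they can. The RSS empirical distribution function is less variable than its SRS counterpart. We restore the missing variance with Gaussian noise, apply the SRS estimator, and average over the noise. The first operation preserves the bias and the last reduces the variance. There are three main results.

* For trimmed L-estimators with nonnegative weights, the construction preserves the bias and satisfies an explicit variance bound, uniformly over populations (Theorem 1). For quantile estimators the factor is $\rho(p)$. The ranking must be consistent and informative, and in general the SRS is smaller by $\sqrt n\log^2n$ units.
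* For the Harrell–Davis estimator itself, the conclusion holds with equal sample sizes (Theorem 2).
* The resulting worst-case mean squared error ratio against the empirical quantile is identified exactly. It is optimal among bias-preserving estimators under unknown ranking (Theorems 3 and 4).

Averaging a noisier quantile estimator is a Rao–Blackwell idea, used under SRS by Kaigh and Lachenbruch (1982). The underlying Gaussian contraction is the inequality of Gebelein (1941). To our knowledge, the calibration by the ranking and the uniformity over populations are new. Uniformity is the main difficulty, since the estimators need not be asymptotically normal and their variances may come from events of exponentially small probability.

Section 2 describes the design, and Section 3 gives inequalities for SRS L-estimators. Section 4 constructs the RSS estimators and proves the variance bounds. Section 5 compares efficiencies, and Section 6 discusses limitations.

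## 2. Ranked Set Sampling

A balanced ranked set sample of size $n=mk$ consists of independent variables $Y_{[r]j}$, $r\le k$, $j\le m$, where $Y_{[r]j}$ has judgment rank $r$ and distribution function $F_{[r]}$. Throughout, the ranking is *consistent* in the sense of Presnell and Bohn (1999):
$$
\frac1k\sum_{r=1}^kF_{[r]}=F. \tag{1}
$$
The population $F$ is arbitrary. We write $Q=F^{-1}$ and $\zeta_p=Q(p)$.

By (1), the increments of $F_{[r]}$ are at most $k$ times those of $F$. Interpolating linearly across the jumps of $F$ therefore gives $F_{[r]}=H_r\circ F$, where the $H_r$ are continuous distribution functions on $[0,1]$ with $k^{-1}\sum_rH_r(t)=t$. Any such $H=(H_1,\dots,H_k)$ may be used below. Under perfect ranking we take $H_r$ to be the Beta$(r,k-r+1)$ distribution function. Put
$$
K(s,t)=s\wedge t-st,\qquad K_H(s,t)=\frac1k\sum_r\{H_r(s\wedge t)-H_r(s)H_r(t)\}.
$$
Both kernels are nonnegative, positive semidefinite and 1-Lipschitz in each argument. Their difference $K-K_H=k^{-1}\sum_r\{H_r(s)-s\}\{H_r(t)-t\}$ is also positive semidefinite. For $t\in(0,1)$ and finite $J\subset(0,1)$, define
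$$
\rho(t)=\frac{K_H(t,t)}{t(1-t)},\qquad \rho_J=\min\Big\{1,\ \max_{s,t\in J}\frac{K_H(s,t)}{K(s,t)}\Big\}. \tag{2}
$$
The ranking is *informative* at $t$ if $\rho(t)<1$, that is, if the $H_r(t)$ are not all equal. If $J$ lies within a small distance $\delta$ of $p$, then $\rho_J=\rho(p)+O(\delta)$ for every ranking. For wider sets we have the following.

**Proposition 1.** *If $H_1\ge\dots\ge H_k$ and each $H_1+\dots+H_q$ is concave, then $\rho_J=\max_{u\in J}\rho(u)$. This applies to perfect ranking.*

*Proof.* For $s\le t$, with $H_{k+1}=0$,
$$
\frac{K_H(s,t)}{K(s,t)}=\frac1{ks}\sum_{q=1}^k\{H_q(s)-H_{q+1}(s)\}\sum_{r\le q}\frac{1-H_r(t)}{1-t}.
$$
The inner sum is the slope of a concave function over $[t,1]$, so it is nonincreasing in $t$. The ratio is thus at most $\rho(s)$. Under perfect ranking, the derivative of $H_1+\dots+H_q$ is $k\Pr\{\mathrm{Bin}(k-1,t)<q\}$, which is nonincreasing. ∎

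## 3. L-Estimators Under SRS

Let $X_l=Q(U_l)$, $l\le N$, with $U_l$ independent and uniform on $(0,1)$, and let $N(t)=\#\{l:U_l\le t\}$. Consider
$$
T=\sum_{i=1}^Nw_iX_{(i)},\qquad w_i\ge0,\quad\sum_iw_i=1.
$$
We assume that $X_{(i)}$ has finite variance whenever $w_i>0$. Write $\sigma^2=\operatorname{Var}T$, $u_i=i/N$ and $J=\{u_i:w_i>0\}$. The population enters only through the measure
$$
\mu(A)=\operatorname{Leb}\{y:F(y)\in A\},\qquad A\subset(0,1),
$$
which is finite on compact sets. The first lemma bounds parts of $T$ in terms of $\sigma$.

**Lemma 1.** *Let $S=\sum_iw_ig_i(X_{(i)})$, where each $g_i$ is nondecreasing and 1-Lipschitz.*

*(a) $\operatorname{Var}S\le\sigma^2$.*

*(b) If $\Pr(S\ne0)\le\pi\le1/2$, then $|\mathbb ES|\le\sqrt{2\pi}\,\sigma$.*

*(c) For $0<t\le t'<1$, we have $w_i\,\mu[t,t']\,[\Pr\{N(t)\ge i\}\Pr\{N(t')<i\}]^{1/2}\le\sigma$.*

*Proof.* Both $S$ and $T-S$ are nondecreasing functions of independent variables, so their covariance is nonnegative (Esary, Proschan and Walkup, 1967). This gives (a). Cauchy–Schwarz gives $(\mathbb ES)^2\le\pi\{\sigma^2+(\mathbb ES)^2\}$, and hence (b). For (c), take $S=w_i\operatorname{Leb}\{y<X_{(i)}:t\le F(y)\le t'\}$. It equals $0$ when $N(t)\ge i$ and $w_i\mu[t,t']$ when $N(t')<i$. Now apply (a) and $\operatorname{Var}S=\frac12\mathbb E(S-S')^2$, where $S'$ is an independent copy. ∎

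For a pair $\omega=(i,t)$ with $0<t<1$, write $u=u_i$ and
$$
I(\omega)=\mathbf 1\{N(t)\ge i\},\qquad D(\omega)=\mathbf 1\{t\ge u\}-I(\omega),
$$
$$
x(\omega)=\frac{\sqrt N(u-t)}{\sqrt{t(1-t)}},\qquad \ell(\omega)=N\,\mathrm{KL}(u,t),
$$
where KL is the Bernoulli Kullback–Leibler divergence. Let $M=\sum_iw_i\,\delta_i\otimes\mu$. If $J\subset(0,1)$, then
$$
T=\sum_{i:w_i>0}w_iQ(u_i)+\int D\,dM. \tag{3}
$$
For a Borel set $B$ of pairs, $T_B=\int_BD\,dM$ has the form in Lemma 1, with $g_i(z)=\int_{Q(u_i)}^z\mathbf 1\{(i,F(y))\in B\}\,dy$.

Fix $a\in(0,1/2]$. Positive constants $c,C$ may change from line to line and never depend on $F$ or on the weights. For $u\in[a,1-a]$ and $\Delta=\operatorname{logit}u-\operatorname{logit}t$,
$$
\mathrm{KL}(v,t)=\mathrm{KL}(u,t)+(v-u)\Delta+\mathrm{KL}(v,u),\qquad|\Delta|\le C\{\mathrm{KL}(u,t)^{1/2}+\mathrm{KL}(u,t)\}. \tag{4}
$$
The inequality holds because $\mathrm{KL}(u,t)$ is convex in $\Delta$ and of exact order $\Delta^2$ near zero. Also, $\ell\ge2N(u-t)^2$, and $\ell=\frac12x^2\{1+O(|t-u|)\}$ when $|t-u|\le a/2$. Finally, a sum $V$ of independent centered variables bounded in absolute value by $b$ satisfies
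$$
\mathbb Ee^{\theta V}\le\exp\{\tfrac12\theta^2e^{|\theta|b}\operatorname{Var}V\}. \tag{5}
$$

**Lemma 2.** *Consider indices with $u_i\in[a,1-a]$, and let $0<\beta<1$ and $j\ge1$. For large $N$, with constants depending only on $a$ and $\beta$:*

*(a) $\Pr\{D(\omega)\ne0\}\ge c(1+\ell)^{-1/2}e^{-\ell-C\ell/N}$;*

*(b) $w_i\,\mu\{t:j\le\ell(i,t)<j+1\}\le C\sigma j^{1/4}e^{j/2+Cj/N}$;*

*(c) $\pi_j:=\Pr\{D(\omega)\ne0\text{ for some }\omega\text{ with }\ell(\omega)\ge j\}\le Ce^{-(1-\beta/2)j}$.*

*Proof.* (a) Let $L=\lceil\{N/(1+\ell)\}^{1/2}\rceil$. The event $D\ne0$ contains $L$ values $l$ of $N(t)$ with $|l-i|\le L$. By Stirling's formula, each has probability at least $cN^{-1/2}e^{-N\mathrm{KL}(l/N,t)}$. By (4), $N\,\mathrm{KL}(l/N,t)\le\ell+C(1+\ell/N)$. Summing proves (a).

(b) The set consists of one interval on each side of $u_i$. Apply Lemma 1(c) to the closure of each. One probability is bounded below by (a), and the other is at least $1-e^{-j}$ by Chernoff's bound.

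(c) For fixed $i$, the events are nested in $t$ on each side of $u_i$, so it suffices to consider pairs with $\ell=j$. Chernoff's bound gives $\pi_j\le2Ne^{-j}$, which settles $j>\log^2N$.

For $j\le\log^2N$, these pairs have $t\in[a/2,1-a/2]$ and $x^2=2j\{1+o(1)\}$. The process $\{N(t)-Nt\}/(1-t)$ is a martingale with variance $Nt/(1-t)$. If $D\ne0$, it lies at least $|x|$ standard deviations from zero. Cover $[a/2,1-a/2]$ by a bounded number of intervals on which the variance changes by a factor of at most $1+\beta/4$. On each, Doob's inequality and (5) bound the probability by $2\exp[-j\{1-o(1)\}/(1+\beta/4)]$. ∎

## 4. RSS-Based L-Estimators

### 4.1 Construction

Let $\widehat F_{[r]}$ be the empirical distribution function of stratum $r$, and let $\widehat F=k^{-1}\sum_r\widehat F_{[r]}$. Put $\nu=N/n$ and $h=n^{-1/2}\log n$. For $m\ge2$, define
$$
\widehat\tau^2(y)=\max\Big[\frac1n,\ \widehat F(y)\{1-\widehat F(y)\}-\frac{\nu m}{k(m-1)}\sum_r\widehat F_{[r]}(y)\{1-\widehat F_{[r]}(y)\}\Big].
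$$
Thus $\widehat\tau^2(y)/N$ estimates the difference between the variances of the SRS and RSS empirical distribution functions at $y$. Set
$$
\widetilde I_i(y)=\begin{cases}\Phi\big(\sqrt N\{\widehat F(y)-u_i\}/\widehat\tau(y)\big),&|\widehat F(y)-u_i|\le h,\\[2pt]\mathbf 1\{\widehat F(y)>u_i\},&\text{otherwise,}\end{cases}
$$
and $\widetilde W=\sum_iw_i\widetilde I_i$. With $Y^*_{(1)}\le\dots\le Y^*_{(n)}$ the pooled ordered sample and $Y^*_{(0)}=-\infty$, the *RSS version* of $T$ is
$$
\widetilde T=\sum_{l=1}^n\big\{\widetilde W(Y^*_{(l)})-\widetilde W(Y^*_{(l-1)})\big\}\,Y^*_{(l)}. \tag{6}
$$
Its weights sum to one when $J\subset(h,1-h)$. They depend only on the ordering of the observations and their rank labels. No density estimate or ranking model is needed.

### 4.2 Uniform bounds for bias and variance

Fix $a\in(0,1/2]$ and $\eta\in(0,1)$. We assume the following.

* **(A1)** The ranking is consistent, $m\ge2$, and $n/2\le N\le n$.
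* **(A2)** The weights are nonnegative, $J\subset[a,1-a]$, and $\operatorname{Var}X_{(i)}<\infty$ whenever $w_i>0$.
* **(A3)** $\nu\rho(u)\le1-\eta$ for all $u\in J$.
* **(A4)** Either (i) $N\le n-\sqrt n\log^2n$, or (ii) $N=n$, the ranking is perfect, and $a>1/k$.

**Theorem 1.** *There are positive constants $c,C,n_0$, depending only on $a$ and $\eta$, and also on $k$ in case (ii), such that (A1)–(A4) and $n\ge n_0$ imply*
$$
|\mathbb E\widetilde T-\mathbb ET|\le Cn^{-c}\sqrt{\operatorname{Var}T},\qquad\operatorname{Var}\widetilde T\le(\nu\rho_J+Cn^{-c})\operatorname{Var}T.
$$

The population and the weights may therefore change with $n$. In case (i), so may the ranking and the set size.

*Proof.* Represent $Y_{[r]j}$ as $Q(U_{rj})$ with independent $U_{rj}\sim H_r$. Then $\widetilde I_i(y)$ depends on $y$ only through $t=F(y)$. Denote it by $\widetilde I(\omega)$, and put $\widetilde D=\mathbf 1\{t\ge u\}-\widetilde I$ and $\widetilde T_B=\int_B\widetilde D\,dM$. Identity (3) holds for $\widetilde T$ with $\widetilde D$ in place of $D$.

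Fix a small $d\le a/2$ depending only on $a$ and $\eta$, and let $j_0=\lceil(\log n)/100\rceil$. We divide the pairs with $u\in J$ into three sets:
$$
B_0=\{\ell<j_0\},\qquad B_1=\{\ell\ge j_0,\ |t-u|\le d\},\qquad B_2=\{|t-u|>d\}.
$$
On $B_0$ we have $|t-u|\le h$. For small $d$, we have $\kappa_t:=\nu\rho(t)\le1-\eta/2$ and $x^2\le3\ell$ on $B_0\cup B_1$. There, put
$$
V(t)=\frac{\sqrt N(\widehat F-t)}{\sqrt{t(1-t)}},\qquad\widehat v=\frac{\widehat\tau^2}{t(1-t)},
$$
so that $\operatorname{Var}V(t)=\kappa_t$. Before truncation at $1/n$, $\widehat\tau^2$ has mean $t(1-t)(1-\kappa_t)+O(1/n)$, and changing one observation changes it by at most $2/n$. The bounded differences inequality (McDiarmid, 1989) gives
$$
\Pr\{|\widehat v-(1-\kappa_t)|>\varepsilon\}\le Ce^{-cn\varepsilon^2},\qquad\varepsilon>0, \tag{7}
$$
with constants independent of $d$.

*Step 1: the central pairs $B_0$.* The cutoff at $h$ changes $\Phi\{(V-x)/\sqrt{\widehat v}\}$ by at most $\Phi(-\log n)$. Together with (7), this shows that
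$$
\mathbb E\Big|\widetilde I-\Phi\Big(\frac{V(t)-x}{\sqrt{1-\kappa_t}}\Big)\Big|\le Cn^{-1/2}.
$$
The last normal probability is $\Pr\{V(t)+\sqrt{1-\kappa_t}\,Z\ge x\mid V(t)\}$ for an independent standard normal $Z$. The sum in this event has variance one.

For two pairs $\omega,\omega'$, let $\Gamma(s)$ be the covariance of $\mathbf 1\{Z\ge x\}$ and $\mathbf 1\{Z'\ge x'\}$, where $Z,Z'$ are standard normal with correlation $s$. Put
$$
R=\frac{K(t,t')}{\sqrt{K(t,t)K(t',t')}},\qquad\widetilde R=\frac{\nu K_H(t,t')}{\sqrt{K(t,t)K(t',t')}}.
$$
In either design, the standardized counts at $(t,t')$ form a sum of independent centered vectors of size $O(n^{-1/2})$. Lindeberg replacement by Gaussian vectors costs $O(Ln^{-1/2})$ for a test function with third derivatives bounded by $L$, even if the covariance is singular. For RSS, the test function is a product of normal distribution functions, and $L=O(1)$. For SRS, we sandwich the indicators between smooth functions with transition width $n^{-1/8}$, so $L=O(n^{3/8})$. Hence, with uniform errors $O(n^{-1/8})$,
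$$
\mathbb EI\approx\mathbb E\widetilde I\approx\Phi(-x),\qquad\operatorname{Cov}(I,I')\approx\Gamma(R),\qquad\operatorname{Cov}(\widetilde I,\widetilde I')\approx\Gamma(\widetilde R). \tag{8}
$$

Let $\phi_v$ be the standard bivariate normal density with correlation $v$. Let $e_q(x)$ be the orthonormal Hermite coefficients of $\mathbf 1\{\cdot\ge x\}$. The identity of Plackett (1954) and Mehler's expansion give
$$
\Gamma(s)=\int_0^s\phi_v(x,x')\,dv=\sum_{q\ge1}e_q(x)e_q(x')s^q. \tag{9}
$$
On $B_0\times B_0$ we have $R\ge a/2$. For $0\le v\le a/2$,
$$
\phi_v(x,x')\ge ce^{-x^2-x'^2}\ge ce^{-6j_0}\ge cn^{-1/16}.
$$
So $\operatorname{Cov}(I,I')\ge cn^{-1/16}$ by (8), and Lemma 1(a) yields
$$
M(B_0)^2\le Cn^{1/16}\sigma^2. \tag{10}
$$
After integration, the errors in (8) are therefore $O(n^{-1/16}\sigma)$ for means and $O(n^{-1/16}\sigma^2)$ for variances.

It remains to compare the Gaussian terms. All double integrals below are over $B_0\times B_0$ with respect to $M\otimes M$. Each pointwise power $R^q$ is a positive semidefinite kernel, so the series in (9) gives
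$$
\iint\Gamma(\kappa R)\le\kappa\iint\Gamma(R),\qquad0\le\kappa\le1.
$$
We use this in two ways. First, $\widetilde R$ and $\nu R-\widetilde R$ are positive semidefinite, and hence so is $(\nu R)^q-\widetilde R^q$. Thus $\iint\Gamma(\widetilde R)\le\iint\Gamma(\nu R)$. Second, $\widetilde R\le\kappa R$ pointwise for $\kappa=\nu\max_{J\times J}(K_H/K)+Ch$. Since $\Gamma$ is increasing, $\Gamma(\widetilde R)\le\Gamma(\kappa R)$ whenever $\kappa\le1$. Taking the better of the two bounds and using $\operatorname{Var}T_{B_0}\le\sigma^2$, we obtain
$$
|\mathbb E\widetilde T_{B_0}-\mathbb ET_{B_0}|\le Cn^{-1/16}\sigma,\qquad\operatorname{Var}\widetilde T_{B_0}\le(\nu\rho_J+Cn^{-1/16})\sigma^2. \tag{11}
$$

*Step 2: the intermediate pairs $B_1$.* Take $t<u$; the other side is symmetric. For every $\theta\ge0$, with or without the cutoff,
$$
|\widetilde D|=\widetilde I\le\exp\{\theta(V-x)+\theta^2\widehat v/2\}.
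$$
Set $\varepsilon=\eta/12$ and $\theta=x/(2-\eta/4)$. Since $\theta n^{-1/2}=O(d)$, inequality (5) gives $\mathbb Ee^{2\theta V}\le e^{2\theta^2(\kappa_t+\varepsilon)}$ for small $d$. By (7),
$$
\mathbb E\widetilde D^2\le e^{-2\theta x+\theta^2(1+\kappa_t+3\varepsilon)}+Ce^{-cn\varepsilon^2}\le e^{-x^2/(2-\eta/4)}+Ce^{-cn\varepsilon^2}.
$$
Now $\ell=\frac12x^2\{1+O(d)\}$ and $\ell\le Cnd^2$. For small $d$ it follows that
$$
\mathbb E\widetilde D^2\le Ce^{-(1+\beta)\ell},\qquad\beta=\eta/10.
$$

Let $B$ consist of the pairs in $B_1$ with $j\le\ell<j+1$ and a given sign of $t-u$. Then $D$ has one sign on $B$, and Lemmas 1(b) and 2(a) give
$$
cj^{-1/2}e^{-j}M(B)\le|\mathbb ET_B|\le\sqrt{2\pi_j}\,\sigma.
$$
By Minkowski's inequality and Lemma 2(c),
$$
\|\widetilde T_B\|_2\le CM(B)e^{-(1+\beta)j/2}\le C\sigma j^{1/2}e^{-\beta j/4}.
$$
We sum over $j\ge j_0$, and also apply Lemma 1(b) to $B_1\cup B_2$. This gives
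$$
\|\widetilde T_{B_1}\|_2\le Cn^{-c}\sigma,\qquad|\mathbb ET_{B_1\cup B_2}|\le\sqrt{2\pi_{j_0}}\,\sigma\le Cn^{-c}\sigma. \tag{12}
$$

*Step 3: the remote pairs $B_2$.* Only this step uses (A4). We claim that
$$
\mathbb E\widetilde D^2\le e^{-(1+h)\ell}\quad\text{on }B_2. \tag{13}
$$
By symmetry take $t<u-d$, so that $\mathbb E\widetilde D^2\le P:=\Pr(\widehat F\ge u-h)$. Theorem 1 of Hoeffding (1963) applies to independent indicators with average mean $t$, and gives
$$
P\le\exp\{-n\,\mathrm{KL}(u-h,t)\}. \tag{14}
$$
Since $\mathrm{KL}(u,t)\ge2d^2$, (4) implies $\mathrm{KL}(u-h,t)\ge(1-Ch)\mathrm{KL}(u,t)$. In case (i), $n/N\ge1+h\log n$, and (13) follows.

In case (ii), $H_1(t)\le kt$ and $H_r(t)\le(kt)^2$ for $r\ge2$. Only $m$ units have rank one, so for $kt<1$ a union bound over subsets gives
$$
P\le2^n(kt)^{2n(u-h)-m}.
$$
Also $\ell\le nu\log(1/t)+n$. Hence $Pe^{(1+h)\ell}\le(Ct^{a-1/k-3h})^n$, which is at most one for $t$ below some fixed $t_0>0$.

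For $t_0\le t\le u-d$, put $z=u(1-t)/\{t(1-u)\}$. Here $z$ is bounded, while $z-1$ and $H_1(t)-H_k(t)$ are bounded away from zero. Markov's inequality and strict concavity of the logarithm give
$$
\frac{\log P}n\le\frac1k\sum_r\log\{1+(z-1)H_r(t)\}-(u-h)\log z\le-\mathrm{KL}(u,t)-c+Ch.
$$
As $\ell=O(n)$ in this range, (13) holds again.

On $B_2$ we have $\ell\ge cn$. Therefore (13) and Lemma 2(b) yield
$$
\|\widetilde T_{B_2}\|_2\le CN\sigma\sum_{j\ge cn}j^{1/4}e^{Cj/N-hj/2}\le C\sigma/n. \tag{15}
$$
The theorem follows from (3), (11), (12) and (15). ∎

### 4.3 The Harrell–Davis estimator

The Harrell–Davis weight $w_i$ is the mass that the Beta$((N+1)p,(N+1)(1-p))$ distribution gives to $((i-1)/N,i/N]$. These weights violate (A2), since all of them are positive. That same feature allows us to dispense with (A4).

**Theorem 2.** *Let $T$ be the Harrell–Davis estimator of $\zeta_p$ from an SRS of size $N=n$. Let $T^\circ$ retain the weights with $|i/n-p|\le\delta:=n^{-1/2}\log^2n$, rescaled to sum to one, and let $\widetilde T^\circ$ be its RSS version. Suppose that the ranking is consistent, $m\ge2$, $\rho(p)\le1-\eta$, and $F$ has finite variance. Then, for $n\ge n_0$,*
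$$
|\mathbb E\widetilde T^\circ-\mathbb ET|\le Cn^{-c}\sqrt{\operatorname{Var}T},\qquad\operatorname{Var}\widetilde T^\circ\le\{\rho(p)+Cn^{-c}\}\operatorname{Var}T,
$$
*where $c,C,n_0$ depend only on $p$ and $\eta$.*

*Proof.* Here $w_i$ and $\sigma$ refer to the untrimmed $T$. The Beta density is log-concave, with logarithmic derivative $(n-1)(p_0-u)/\{u(1-u)\}$, where $p_0=p+O(1/n)$. The weights are therefore unimodal. Integrating this derivative gives
$$
w_i=n^{-1/2}\exp\Big\{-\frac{n(u_i-p)^2}{2p(1-p)}+O(1)\Big\},\qquad|u_i-p|\le3\delta, \tag{16}
$$
$$
w_{l+\lceil\sqrt l\rceil}\ge e^{c\log^2n}w_l,\qquad1\le l\le n(p-\delta/2). \tag{17}
$$
For (17), the derivative is at least $cn^2\delta/l$ along a shift of length at least $\sqrt l/n$.

The discarded weight is $\varepsilon_n\le C\sqrt n\exp[-n\delta^2/\{2p(1-p)\}]$. By Lemma 1(a), $\operatorname{Var}T^\circ\le\sigma^2/(1-\varepsilon_n)^2$. Steps 1 and 2 apply to $T^\circ$ with $a=\min(p,1-p)/2$, with $\eta/2$ in place of $\eta$, and with $\rho_J=\rho(p)+O(\delta)$. We must still bound the remote pairs and compare $\mathbb ET^\circ$ with $\mathbb ET$.

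*Remote pairs.* Let $i$ be retained, $t<u_i-d$ and $i'=i-\lceil n\delta\rceil$. By (16), $w_{i'}\ge e^{-C\log^4n}$. The ratio $\mathrm{KL}(v,t)/(v-t)$ increases in $v>t$, so (14) gives
$$
\mathbb E\widetilde D(i,t)^2\le e^{-(1+\delta/2)\ell(i',t)},\qquad\ell(i',t)\ge cn.
$$
Apply Lemma 2(b) to $T$ at the index $i'$, and argue symmetrically for $t>u_i+d$. The remote pairs contribute an $L^2$ norm of at most
$$
C\sigma e^{C\log^4n}\sum_{j\ge cn}j^{1/4}e^{Cj/n-\delta j/4}\le C\sigma/n.
$$

*The effect of trimming.* Let $W_l$ and $W_l^\circ$ be the cumulative weights, $c_l=|W_l-W^\circ_l|$, and $P_l(t)=\Pr\{N(t)=l\}$. Summation by parts gives
$$
|\mathbb ET-\mathbb ET^\circ|\le\sum_{l=1}^{n-1}c_l\int P_l\,d\mu.
$$
Here $c_l\le\min(W_l,1-W_l,\varepsilon_n)$. By unimodality, $c_l\le n\min(w_l,w_{l+1})$ as well. We show that each term is $O(n^{-3}\sigma)$. By reflection we may take $l\le np$.

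The set $\{t:P_l(t)\ge n^{-10}\}$ is an interval $[t_-,t_+]$ containing $l/n$. By unimodality of the binomial distribution, $\Pr\{N(t_-)\ge l\}$ and $\Pr\{N(t_+)\le l\}$ are at most $n^{-9}$. Apply Lemma 1(b) to
$$
-w_l\int_{t<t_-}\mathbf 1\{N(t)\ge l\}\,d\mu\qquad\text{and}\qquad w_{l+1}\int_{t>t_+}\mathbf 1\{N(t)\le l\}\,d\mu.
$$
Both means have absolute value at most $n^{-4}\sigma$. So the part of the $l$th term outside $[t_-,t_+]$ is at most $2n^{-3}\sigma$.

For the remaining part, let $b=\lceil\sqrt l\rceil$. For every $t$,
$$
\frac{P_{l+b}(t)P_{l-b}(t)}{P_l(t)^2}=\prod_{q=1}^b\frac{(l-q+1)(n-l-q+1)}{(l+q)(n-l+q)}\ge c.
$$
Thus $P_{l+b}(t_-)\ge cn^{-20}$, while $\Pr\{N(t_+)<l+b\}\ge n^{-10}$. Lemma 1(c) gives $\mu[t_-,t_+]\le Cn^{15}\sigma/w_{l+b}$. Finally, $c_l/w_{l+b}\le ne^{-c\log^2n}$. This follows from (17) if $l\le n(p-\delta/2)$, and from (16) and $c_l\le\varepsilon_n$ otherwise. ∎

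## 5. Efficiency Comparisons

Jafari Jozani et al. (2026) measure efficiency by mean squared error (MSE) relative to the SRS empirical quantile. We now take the worst case of this criterion over populations. Throughout this section, $T=X_{(\lceil Np\rceil)}$ and $\operatorname{MSE}(S)=\mathbb E(S-\zeta_p)^2$.

Their RSS Harrell–Davis estimator has worst-case efficiency zero for $N=n$ whenever $\lceil np\rceil<n$. To see this, take a Bernoulli$(t)$ population with $t\to0$. Every component gives positive weight to the sample maximum, so its MSE is at least of order $t$, whereas $\operatorname{MSE}(T)=O(t^2)$.

### 5.1 A guaranteed gain

Let $Z,Z'$ be standard normal with correlation $\rho\in[0,1)$. On $L^2$ of the standard Gaussian measure restricted to $(0,\infty)$, define
$$
A_\rho g(z)=\mathbb E\{g(Z')\mathbf 1(Z'>0)\mid Z=z\}.
$$
By Mehler's expansion, $A_\rho$ is compact, positive semidefinite and norm-continuous in $\rho$. Let $\lambda(\rho)$ be its largest eigenvalue. This is the geometric decay rate of the probability that a Gaussian AR(1) sequence with coefficient $\rho$ stays positive (Majumdar, Bray and Ehrhardt, 2001; Aurzada and Kettner, 2019, Theorem 1).

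**Lemma 3.** *The supremum of $\mathbb Eg(Z)g(Z')/\mathbb Eg(Z)^2$ over nonzero, square-integrable, monotone $g$ with $g(0)=0$ is $\lambda(\rho)$. It is unchanged if $g$ is required to be bounded, continuous and strictly increasing. Moreover, $\rho\le\lambda(\rho)\le(1+\rho)/2$, and $1-\lambda(\rho)\sim1-\rho$ as $\rho\to1$.*

*Proof.* The positive and negative parts of $g$ are supported on opposite half-lines, and their cross term is nonpositive. So the ratio is at most $\lambda(\rho)$.

Conversely, the iterates $A_\rho^q1$, extended by zero to $(-\infty,0]$, are bounded and nondecreasing. The top eigenfunction can be chosen nonnegative, so it is not orthogonal to $1$. The Rayleigh quotients of the iterates therefore tend to $\lambda(\rho)$. Replacing an iterate $g$ by $g(z)\min(1,z_+/\varepsilon)+\varepsilon\arctan z$ and letting $\varepsilon\to0$ gives the restricted class.

The choice $g(z)=z$ shows that $\lambda\ge\rho$. For $g$ supported on a half-line, $(\mathbb Eg)^2\le\frac12\mathbb Eg^2$. The Hermite expansion then gives
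$$
\mathbb Eg(Z)g(Z')\le(\mathbb Eg)^2+\rho\operatorname{Var}g\le\tfrac12(1+\rho)\mathbb Eg^2.
$$

For the last claim, put $s=\sqrt{1-\rho^2}$ and $f(z)=z+2s$. With $v=\rho z/s\ge0$, the bound $\phi(v)\le(v+1)\Phi(-v)$ gives
$$
A_\rho f(z)=\rho z+2s-s\{(v+2)\Phi(-v)-\phi(v)\}\le f(z)-(1-\rho)z-s\Phi(-z/s).
$$
Fix $L>0$ and treat $z\ge Ls$ and $z<Ls$ separately. For $\rho$ near one we obtain $A_\rho f\le\{1-(1-\rho)L/(L+2)\}f$. The Schur test bounds $\lambda(\rho)$ by the same factor, and $L$ is arbitrary. ∎

**Theorem 3.** *For the empirical quantile $T$, under (A1)–(A4) and with constants as in Theorem 1,*
$$
\operatorname{MSE}(\widetilde T)\le\{\lambda(\nu\rho(p))+Cn^{-c}\}\operatorname{MSE}(T),\qquad n\ge n_0.
$$

*Proof.* All $t$ between $p$ and $u=\lceil Np\rceil/N$ give pairs in $B_0$. We may therefore replace $\mathbf 1\{t\ge u\}$ by $\mathbf 1\{t\ge p\}$ in $D$ and $\widetilde D$ without affecting (12) or (15). Now $T-\zeta_p=\int D\,dM$. For each sample this integrand has one sign, so $|T_{B_0}|\le|T-\zeta_p|$.

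Let $x^\circ=\sqrt N(p-t)/\sqrt{t(1-t)}$ and
$$
g(z)=\int_{B_0}\{\mathbf 1(x^\circ\le0)-\mathbf 1(x^\circ\le z)\}\,dM.
$$
This function is monotone and vanishes at zero. On $B_0$ we have $x-x^\circ=O(n^{-1/2})$, $R=1+O(h)$ and $\widetilde R=\nu\rho(p)+O(h)$. By (9), $|\Gamma(s)-\Gamma(s')|\le C|s-s'|^{1/2}$. Hence (8) and (10) give
$$
\mathbb ET_{B_0}^2=\mathbb Eg(Z)^2+O(n^{-1/16}\sigma^2),\qquad\mathbb E\widetilde T_{B_0}^2=\mathbb Eg(Z)g(Z')+O(n^{-1/16}\sigma^2),
$$
where $Z,Z'$ have correlation $\nu\rho(p)$. The result follows from Lemma 3, (12), (15) and $\sigma^2\le\operatorname{MSE}(T)$. ∎

For the median under perfect ranking, $\rho(1/2)$ equals $5/8$ for $k=3$ and $63/128$ for $k=5$. With equal sample sizes, the relative efficiency of $\widetilde T$ therefore exceeds $1.23$ and $1.34$, respectively, once $n$ passes a threshold that does not depend on the population.

### 5.2 Optimality under imperfect ranking

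Fix $k$, $p$ and a ranking $H$ with $\rho=\rho(p)>0$. Let $\mathcal M_n$ consist of all continuous populations with bounded support, combined with all consistent rankings $H'$ such that $\max_r\|H'_r-H_r\|_\infty\le h$. Call RSS estimators $S_n$ *bias-preserving* if
$$
\sup_{\mathcal M_n}|\mathbb ES_n-\mathbb ET|/\sqrt{\operatorname{Var}T}\to0.
$$

**Theorem 4.** *Let $m\to\infty$ and $N/n\to1$. Write $\Lambda(S)=\liminf_n\sup_{\mathcal M_n}\operatorname{MSE}(S_n)/\operatorname{MSE}(T)$.*

*(a) If $\rho<1$ and $S_n$ is bias-preserving, then $\Lambda(S)\ge\lambda(\rho)$ and $\liminf_n\sup_{\mathcal M_n}\operatorname{Var}S_n/\operatorname{Var}T\ge\rho$. Under (A4)(i), $\widetilde T$ is bias-preserving and attains both bounds.*

*(b) Every sequence of RSS estimators has $\Lambda(S)\ge\max(\rho,1/2)$.*

*(c) The pooled empirical RSS quantile has $\Lambda\ge1$. So does every sequence of estimators based on an SRS of size $n$.*

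*Proof.* Let $g$ be bounded, continuous and strictly increasing, with $g(0)=0$. Put $s=\sqrt{np(1-p)}$ and $Y_{[r]j}=g\{n(U_{rj}-p)/s\}$. Under a parameter $\theta$, give $U_{rj}$ the density
$$
1-\frac{\theta}{\rho s}\{\mathbf 1(u\le p)-H_r(p)\}
$$
with respect to $H_r$. The average distribution function of the $U_{rj}$ is then $G_\theta(u)=u-\theta K_H(u,p)/(\rho s)$. For bounded $\theta$, the induced ranking differs from $H$ by $O(n^{-1/2})$, so these models eventually belong to $\mathcal M_n$.

Locally uniformly in $(z,\theta)$,
$$
G_\theta(p+zs/n)=p+\{z-\theta+o(1)\}s/n.
$$
Hence $\zeta_p\to g(\theta)$, and $T$ converges in law and in moments to $g(\theta+Z)$, locally uniformly in $\theta$. The RSS Fisher information tends to $1/\rho$, also locally uniformly. The likelihood ratios $L_\theta$ with respect to $\theta=0$ satisfy
$$
\mathbb E_0L_\theta L_{\theta'}=\prod_r\Big[1+\frac{\theta\theta'H_r(p)\{1-H_r(p)\}}{\rho^2s^2}\Big]^m\to e^{\theta\theta'/\rho}. \tag{18}
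$$

(a) We use the method of Barankin (1949). Let $X\sim N(0,\rho)$, $\bar g(x)=\mathbb Eg(x+\sqrt{1-\rho}\,Z)$ and $E_\theta=\exp\{\theta X/\rho-\theta^2/(2\rho)\}$. Bias preservation gives
$$
\mathbb E_\theta S_n\to\mathbb Eg(\theta+Z)=\mathbb E\{\bar g(X)E_\theta\}.
$$
Take finite sums $\psi_n=\sum_l\alpha_lL_{\theta_l}$ and $\psi=\sum_l\alpha_lE_{\theta_l}$, and constants $b_n\to b$. By (18),
$$
\mathbb E_0(S_n-b_n)^2\ge2\mathbb E_0\{(S_n-b_n)\psi_n\}-\mathbb E_0\psi_n^2\to2\mathbb E[\{\bar g(X)-b\}\psi]-\mathbb E\psi^2.
$$
The $E_\theta$ span a dense subspace of the square-integrable functions of $X$. Therefore
$$
\liminf_n\mathbb E_0(S_n-b_n)^2\ge\mathbb E\{\bar g(X)-b\}^2=\mathbb E\{g(Z)-b\}\{g(Z')-b\}.
$$
Taking $b_n=0$ and using Lemma 3 gives the MSE bound. Taking $b_n=\mathbb E_0S_n$ and letting $g$ approach the identity in $L^2$ gives the variance bound. Attainment follows from Theorems 1 and 3, since the value of $\rho(p)$ is $\rho+O(h)$ throughout $\mathcal M_n$.

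(b) First choose $g$ to be 1-Lipschitz and equal to the identity on $[-L,L]$. Then $\zeta_p=\theta+o(1)$ and $\operatorname{MSE}(T)\le1+o(1)$, uniformly in $|\theta|\le L$. The van Trees inequality (Gill and Levit, 1995) bounds Bayes risk below by the reciprocal of the sum of the sample and prior informations. With the squared-cosine prior on $[-L,L]$, it gives $\Lambda(S)\ge(1/\rho+\pi^2/L^2)^{-1}$. Let $L\to\infty$.

Next choose $g(z)=\tanh(z/\varepsilon^2)$ and $\theta=\pm\varepsilon$. Let $n\to\infty$ and then $\varepsilon\to0$. By (18), the total variation distance between the two RSS distributions tends to zero, while the targets tend to $\pm1$. The larger MSE of $S_n$ is thus at least $1-o(1)$. In both models $\operatorname{MSE}(T)\to2$.

(c) Under $\theta=0$, the pooled empirical quantile converges in law to $g(\sqrt\rho\,Z)$. For the last choice of $g$, the ratio $\mathbb Eg(\sqrt\rho\,Z)^2/\mathbb Eg(Z)^2$ tends to one as $\varepsilon\to0$. For SRS, apply the proof of (b) with $H_r(u)=u$. All the models used are then i.i.d., and $\rho=1$. ∎

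**Remark 1.** By Lemma 3 and part (b), the guaranteed reduction $1-\lambda(\rho)$ is at least half of what any estimator can guarantee. This fraction tends to one as $\rho\to0$ and as $\rho\to1$.

**Remark 2.** The gap in (A4)(i) is necessary in general, up to its logarithmic factor. Fix a ranking with $H_r(t)\ge ct$ and $1-H_r(t)\ge c(1-t)$ for all $r$ and $t$. Consider populations on $\{0,1\}$ with mass $t$ at zero, and let $i=\lceil Np\rceil$. As $t\to0$, $\operatorname{MSE}(T)=O(t^i)$, while every RSS pattern with $l$ zeros has probability of order $t^l$. An estimator with a finite worst-case ratio must therefore equal $1$ whenever there are fewer than $i$ zeros. Similarly, it must equal $0$ whenever there are at least $i+n-N$ zeros. If $0\le n-N=o(\sqrt n)$, its MSE at $t=p-1/n$ is at least $1/2-o(1)$, while $\operatorname{MSE}(T)\to1/2$. No uniform gain is then possible.

## 6. Discussion

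The variance reduction predicted by smooth-population theory is available uniformly over populations, once the amount of smoothing is matched to the ranking. Theorem 4(c) shows why both ingredients matter: neither the pooled empirical quantile nor any smoothing of an SRS guarantees a gain. Apart from case (ii), the proofs use only independence and identity (1). They therefore cover other balanced designs with these properties, such as multistage RSS. Theorem 1 also covers trimmed means and distortion risk measures whose weights avoid both extremes.

Three limitations remain. The exponent $c$ from the proof is small and $n_0$ has not been computed, so the results do not certify the very small samples common in applications. The lower bounds concern an unknown ranking, and knowledge of the ranking may permit better constants. Finally, without bias preservation we have only placed the minimax MSE ratio between $\max(\rho,1/2)$ and $\lambda(\rho)$. Its exact value is open.
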